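# Clique and Semidefinite Bounds for Contact Map Overlap: A Square-Root Integrality Gap and Its Consequences for Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The contact map overlap problem is an independent set problem on a graph of pairs of contacts. The formulation of Carr, Lancia and Istrail uses only a few cliques of this graph. We ask how strong the bound would be if all were used. For self-avoiding walks with at most $n$ nodes in the cubic lattice, we show that the worst-case integrality gap falls from $\Theta(n)$ to between $\Omega(\sqrt n/\log^{3/2}n)$ and $O(\sqrt n)$. The upper bound needs only a family of cliques that can be separated in polynomial time. The Lovász theta relaxation, which implies all clique inequalities, still has worst-case gap $n^{1/2-o(1)}$. Finally, a branch-and-cut algorithm that uses these relaxations and branches on variables can need $2^{n^{1/2-o(1)}}$ nodes. All our instances are explicit.

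## 1 Introduction

A *contact map* records which residues of a folded protein are close in space. The *contact map overlap* (CMO) problem asks for an order-preserving alignment of two proteins that matches as many contacts as possible. Goldman, Istrail and Papadimitriou [13] proved it NP-hard. Carr, Lancia and Istrail [10] solved real instances by branch and cut, and their work was followed by Lagrangian methods [9, 2] and by maximum clique methods [19].

Two graphs appear in [10]. The graph $G_x$ describes conflicts between pairs of residues. It is perfect, so its clique inequalities imply its rank inequalities, and this is offered there as the reason why the bound is good. The objective function, however, is defined on a second graph $G_y$, which describes conflicts between pairs of contacts. Its cliques are left uncharacterized in [10], and those that were tried had almost no effect. Could the remaining cliques give a strong bound? We know of no worst-case analysis of this question.

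In this paper we answer it for maps with at most $m$ contacts. The cliques of $G_y$ always bring the gap down to $O(\sqrt m)$, and to $O(\log^2m)$ if one protein is a walk in the square lattice. In the cubic lattice, the square root is correct up to a logarithmic power. Our main result is that the exponent $1/2$ also survives the semidefinite relaxation of Lovász. We then show that, on the same instances, valid cuts with integer coefficients and right-hand side at most $r$ still leave a gap of $n^{1/2-o(1)}/r$, and that branching on variables closes the gap only slowly.

The upper bound adapts the decompositions used for approximation algorithms in [13] and by Agarwal, Mustafa and Wang [1], who obtained the ratio $O(\sqrt n)$ in three dimensions. That part is new only as a statement about the LP. The lower bounds use the longest common pattern problem for permutations, for which Bouvel, Rossin and Vialette [7] found a square-root barrier to approximation by pattern-avoiding classes. These results limit particular algorithms, but do not provide fractional solutions.

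Large gaps are known for other classes of graphs. Feige [11] obtained them for the theta function of general graphs. In our instances the complement of $G_y$ is a union of two comparability graphs, and such unions can have chromatic number about the square of their clique number [15, 8]. Those constructions design the partial orders directly. Here both orders are dictated by two contact maps, all pairs of contacts are present, and the bound must be nearly linear in the length of the walks.

## 2 The Problem and Its Relaxations

We are given two graphs on ordered nodes, each with at most $n$ nodes and $m$ edges. An edge $(i,j)$, $i<j$, is a *contact* with *tail* $i$ and *head* $j$. The contact map of a self-avoiding walk in $\mathbf Z^2$ or $\mathbf Z^3$ joins the nonconsecutive nodes at distance 1, so it has at most $3n$ contacts.

A *line* $[i,u]$ pairs a node of the first map with a node of the second. Write $[i,u]\prec[j,v]$ if $i<j$ and $u<v$. Two distinct lines *cross* if neither precedes the other. A *sharing* is a pair of contacts $(i,j)$, $(u,v)$, one from each map. Its *tail line* is $[i,u]$ and its *head line* is $[j,v]$. Two sharings are *compatible* if no line of one crosses a line of the other. The graph $G_x$ joins crossing lines and $G_y$ joins incompatible sharings. The optimum is the independence number $\mathrm{OPT}=\alpha(G_y)$.

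The integer program of [10] has a binary variable $x_l$ for each line and $y_s$ for each sharing, and maximizes $\sum y_s$. Crossing lines exclude each other. The *activation* constraints say that the sharings with a given contact and a given tail line $l$ have total value at most $x_l$, and likewise for head lines.

We compare three bounds.

* $\mathrm{LP}_0$ is the relaxation of [10]. It includes all clique inequalities of $G_x$, the inequalities $y(O)\le(|O|-1)/2$ for the odd holes $O$ of $G_y$, and certain cliques of $G_y$ with at most $m+1$ members.
* $\mathrm{LP}_Q$ adds $y(Q)\le1$ for every clique $Q$ of $G_y$.
* $\mathrm{SDP}$ further requires $y\in\mathrm{TH}(G_y)$. This means that there is a symmetric matrix $Y\succeq yy^T$ with diagonal $y$ and with $Y_{ss'}=0$ on the edges of $G_y$.

The set $\mathrm{TH}(G_y)$ is convex, contains the incidence vectors of the independent sets, and satisfies all clique inequalities [14]. Thus $\mathrm{OPT}\le\mathrm{SDP}\le\mathrm{LP}_Q\le\mathrm{LP}_0\le m$. The *gap* of a bound is its ratio to OPT.

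The gap of $\mathrm{LP}_0$ is already linear in the plane. For even $n$, take the hairpin, with contacts $(i,n+1-i)$, and the square wave, with contacts $(2i-1,2i+2)$, where $1\le i<n/2$. Any two contacts of the first map are nested and no two of the second are, so $\mathrm{OPT}=1$. A clique of $G_x$ has at most one line $[i,u]$ for each value of $i-u$, and each activation constraint has at most one $y$ term. Hence setting all variables to $1/(2n)$ is feasible, and gives $\mathrm{LP}_0=\Omega(n)$.

In our other examples both maps are matchings. Each line then belongs to at most one sharing. We define $x(y)$ by giving both lines of $s$ the value $y_s$, and all other lines the value 0.

**Lemma 1** *Let both maps be matchings, and let $y\ge0$ satisfy the clique inequalities of $G_y$. Then $(x(y),y)$ satisfies all constraints of $\mathrm{LP}_Q$ except possibly the odd-hole inequalities, and $(x(y),y)/2$ satisfies all of them.*

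**Proof** Activation is immediate. Pairwise crossing lines in the support of $x(y)$ belong to distinct, pairwise incompatible sharings, so their total value is at most 1. The edge inequalities give $y(O)/2\le|O|/4$ for each odd hole. ◇

## 3 What the Cliques Guarantee

We first group the contacts of a map into *bundles*. Given a nonempty set $E$ of contacts, let $g$ be the largest integer such that at most $|E|/2$ of them have head $\le g$. Then fewer than $|E|/2$ have tail $>g$. The contacts with tail $\le g$ and head $>g$ form a bundle, and we recurse on the contacts lying to its left and to its right.

A bundle of depth $\ell\ge0$ has at most $m/2^\ell$ contacts. Within a bundle, every tail precedes every head. Of two bundles of equal depth, one lies entirely to the left of the other.

Call a subset of a bundle *monotone* if it can be listed with nondecreasing tails and with heads either nondecreasing or nonincreasing.

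**Lemma 2** *Fix a depth for each map. In one map, choose a monotone subset of each bundle of that depth. Let $H$ consist of the sharings of a chosen contact with any contact of the fixed depth in the other map. Then compatibility on $H$ is the comparability relation of a partial order.*

**Proof** For distinct $s,s'\in H$, put $s<s'$ in two cases.

(i) In both maps, the bundle of $s$ is to the left of the bundle of $s'$.

(ii) The bundles agree in both maps, the tail line of $s$ is $\preceq$ that of $s'$, and the head line of $s$ is $\preceq$ that of $s'$. The last relation is reversed if the monotone subset is listed with nonincreasing heads.

This is a partial order, and comparable sharings are compatible. Conversely, let $s,s'$ be compatible. If their bundles differ in one map, the head of one contact precedes the tail of the other. The same must happen in the other map, which gives (i). Otherwise, monotonicity and the absence of crossings give (ii), in one direction or the other. ◇

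**Theorem 1** *For any two contact maps, $\mathrm{LP}_Q\le40\sqrt m\cdot\mathrm{OPT}$. If one map comes from a walk in $\mathbf Z^2$, then $\mathrm{LP}_Q\le3(1+\log_2m)^2\,\mathrm{OPT}$. Each bound follows from a family of clique inequalities that can be separated in polynomial time.*

**Proof** A set $H$ as in Lemma 2 has no chain longer than OPT. It therefore splits into at most OPT antichains, which are cliques of $G_y$. So the antichain inequalities imply $y(H)\le\mathrm{OPT}$, and they can be separated in polynomial time [14]. It remains to cover all sharings by few sets $H$.

By the Erdős–Szekeres theorem, any $a$ contacts of a bundle include a monotone set of size at least $\sqrt a$. Removing such sets repeatedly splits a bundle of depth $\ell$ into at most $2\sqrt{m/2^\ell}$ monotone sets. For each pair of depths, we split the bundles on the side with the larger depth. The number of sets $H$ is then at most
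$$\sum_{\ell\ge0}(2\ell+1)\,2\sqrt{m/2^\ell}<40\sqrt m .$$

The contact map of a walk in $\mathbf Z^2$ can be split efficiently into two *stacks* and one *queue* [13]. A stack has no contacts $(i,j),(i',j')$ with $i<i'<j<j'$, and a queue has none with $i<i'<j'<j$. Each meets a bundle in a monotone set, so three sets $H$ suffice for each pair of depths. ◇

## 4 The Instances

Let $P$ be a finite set of points in the plane, with no two on a horizontal or vertical line. Its map $C(P)$ has one contact for each point. The tails come first, in the left-to-right order of the points. The heads follow, in bottom-to-top order.

For two such maps, a sharing is a pair of points $(p,q)$. Two distinct sharings $(p,q)$ and $(p',q')$ are compatible exactly when $p'-p$ and $q'-q$ lie in the same open quadrant. We name the quadrants NE, NW, SE and SW. A set is *increasing* if of any two of its points one is SW of the other, and *decreasing* if one is always NW of the other.

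Our first point set is the *sheet*
$$P_k=\big\{\,(2i+\{j\sqrt2\},\ 2j+\{i\sqrt2\}) : 0\le i,j<k\,\big\}\subset[0,2k)^2,$$
where $\{\cdot\}$ is the fractional part. Along an increasing or decreasing subset both $i$ and $j$ are monotone, so such a subset has fewer than $2k$ points.

**Lemma 3** *If two points of $P_k$ differ by $(\xi,\eta)$, then $|\xi\eta|\ge1/2$.*

**Proof** If both indices differ, then $|\xi|,|\eta|>1$. Otherwise, by symmetry, $i$ is the same and $j$ differs by $h\ne0$. Then $|\eta|=2|h|$, and $|\xi|=|h\sqrt2-a|<1$ for an integer $a$. Since $|2h^2-a^2|\ge1$ and $|h\sqrt2+a|\le4|h|$, we get $|\xi|\ge1/(4|h|)$. ◇

Let $B\ge4$ be a perfect square and $\tau$ a permutation of $\{0,\dots,B-1\}$. Our second point set is the *tree* $T(\tau,d)$. It has a point for each word $c_1\dots c_d$ over this alphabet. In base $B$, the coordinates of that point are $c_1\dots c_d$ and $\tau(c_1)\dots\tau(c_d)$. We compare the tree with the sheet $P_k$ for $k=B^{d/2}$, so that both maps have $m=k^2=B^d$ contacts.

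**Lemma 4** *For this pair, $\mathrm{OPT}=O_B(\sqrt m)$.*

**Proof** Let $\rho$ be the permutation $2,4,\dots,2B,1,3,\dots,2B-1$. No proper subset of two or more of its entries is consecutive in both position and value.

Suppose that $2B$ points of the tree were ordered like $\rho$. Group them by the first letter at which their words are not all equal. There are between 2 and $B$ groups, each consecutive in both orders. One group has at least two points, a contradiction.

So the points of $P_k$ used by a feasible solution also avoid $\rho$. The $k\times k$ binary matrix of their indices $(i,j)$ then has no submatrix with ones in all the positions of $\rho$. By the theorem of Marcus and Tardos [18], such a matrix has $O_\rho(k)$ ones. ◇

**Lemma 5** *After adding isolated nodes, $C(P_k)$ and $C(T(\tau,d))$ are contact maps of self-avoiding walks in $\mathbf Z^3$ with $O_B(m)$ nodes.*

**Proof** A *drawing* of a point set is a rectilinear curve in the integer grid whose only self-intersections are proper crossings, with one crossing marked for each point. The curve must visit the marked crossings in the left-to-right order of the points, and then again in their bottom-to-top order.

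A drawing gives a walk of proportional length, as follows. Scale it by 4. Put the horizontal segments at height 0 and the vertical segments at height 2, joined by two steps at each corner. At a marked crossing, replace the upper node by the three nodes at height 1 that lie beneath it and its two neighbors. This creates one contact at each marked crossing and no others.

To draw the sheet, take $k$ horizontal and $k$ vertical strands across a square, and mark their $k^2$ crossings. Order the horizontal strands from bottom to top by $\{i\sqrt2\}$, and the vertical strands from left to right by $\{j\sqrt2\}$. Traverse the horizontal strands rightwards for $i=0,1,\dots$, and then the vertical strands upwards for $j=0,1,\dots$. Join consecutive strands by prolonging them and adding at most three segments outside the square, each on an unused grid line. There are $O(k)$ segments, each of length $O(k)$.

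For the tree we use a recursive layout in the manner of Leiserson [17]. We draw two curves, one for each order, in a square of side $s_d$, with their four ends on its bottom side. For $d=0$, take two arches that cross once.

For $d>0$, arrange $B$ copies of the previous layout in a $\sqrt B\times\sqrt B$ array. Leave a horizontal channel below each row and a vertical channel on the left. We need $2B+2$ connections to chain the two families of curves in the required orders and to bring the four free ends to the bottom. Give each connection a private track in every channel, reached from the ends of the copies by vertical stubs. Different connections then meet only at proper crossings.

We obtain $s_d=\sqrt B\,s_{d-1}+O_B(1)$, so $s_d=O_B(\sqrt m)$. No grid edge is used twice, so the total length is $O_B(m)$. Finally, join the two curves below the square. ◇

Isolated nodes do not change $G_y$. Hence, for fixed $B$ and every large $n$, we can choose $d$ so that both walks have at most $n$ nodes and $m=\Theta_B(n)$.

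## 5 All Cliques in the Y Variables

In this section $B=4$, $\tau=(1,0,3,2)$ and $k=2^d$. The points of the tree are the leaves of a binary tree of depth $2d$. At a node of even depth, the leaves below the first child are SW of those below the second. At a node of odd depth they are NW of them. We show that every clique of $G_y$ is small, by an area argument in the sheet.

For $A\subseteq P_k$, let $\mathrm{inc}(A)$ and $\mathrm{dec}(A)$ be the largest sizes of increasing and decreasing subsets. The *hull* of $A$ is the set of points of the plane that have a point of $A$ in each of their four open quadrants. Let $a(A)$ be its area.

By Lemma 3, horizontal distances in $P_k$ lie in $[1/(4k),2k)$. They therefore fall into $\lambda=2d+3$ classes of the form $[2^i,2^{i+1})$.

**Lemma 6** *Let $A=A_0\cup A_1\subseteq P_k$, where no point of $A_0$ is SW of a point of $A_1$. Then*
$$\mathrm{inc}(A_0)+\mathrm{inc}(A_1)\le\mathrm{inc}(A)+2\lambda+2+2\sqrt{8\lambda\,a(A)} .$$
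*The same holds with NW in place of SW and $\mathrm{dec}$ in place of $\mathrm{inc}$.*

**Proof** Take longest increasing sequences in $A_1$ and in $A_0$. Let $h$ be the least number such that deleting the last $h$ points of the former and the first $h$ points of the latter leaves an increasing concatenation. The left-hand side is at most $\mathrm{inc}(A)+2h$, so we may assume $h>\lambda+1$.

Call the deleted points $p_1,\dots,p_h\in A_1$ and $p'_1,\dots,p'_h\in A_0$. By minimality, $p_1$ is not SW of $p'_h$. By symmetry between the coordinates, assume that $p_1$ is at least as high as $p'_h$. Then every $p_i$ is higher than $p'_1$. Since $p'_1$ is not SW of any $p_i$, it is SE of all of them.

Write $p_{i+1}-p_i=(\xi_i,\eta_i)$. For $j<i$, consider the open rectangle that lies horizontally between $p_i$ and $p_{i+1}$, and vertically between $p_j$ and $p_{j+1}$. It has $p_j$ to its SW, $p_{i+1}$ to its NE, $p_i$ to its NW and $p'_1$ to its SE. So it lies in the hull of $A$. These rectangles are disjoint.

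If $\xi_i$ and $\xi_j$ are in the same class, Lemma 3 shows that the rectangle has area $\xi_i\eta_j\ge\xi_i/(2\xi_j)\ge1/4$. By convexity, there are at least $(h-1)(h-1-\lambda)/(2\lambda)$ such pairs. Hence $a(A)\ge(h-1-\lambda)^2/(8\lambda)$, which gives the bound. The second statement follows by reflection. ◇

**Theorem 2** *For every large $n$, there are two walks in $\mathbf Z^3$ with at most $n$ nodes for which $\mathrm{OPT}=O(\sqrt n)$ and $\mathrm{LP}_Q=\Omega(n/\log^{3/2}n)$.*

**Proof** Let $Q$ be a clique of $G_y$. For a node $w$ of the binary tree, let $A_w$ be the set of points $p$ such that $(p,q)\in Q$ for some leaf $q$ below $w$. Let $N_t$, $I_t$ and $D_t$ be the sums of $|A_w|$, $\mathrm{inc}(A_w)$ and $\mathrm{dec}(A_w)$ over the nodes of depth $t$. Then $N_0\le k^2$ and $N_{2d}=|Q|$.

Let $w$ have even depth and children $w_0,w_1$. Since $Q$ contains no compatible pair, no point of $A_{w_0}$ is SW of a point of $A_{w_1}$. This has three consequences:

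* Lemma 6 applies to these two sets.
* Their intersection is decreasing, so $|A_{w_0}|+|A_{w_1}|\le|A_w|+\mathrm{dec}(A_w)$.
* Their hulls are disjoint.

The reflected statements hold at odd depth. In particular, the hulls at any one depth are pairwise disjoint and have total area at most $4k^2$.

Summing Lemma 6 and using Cauchy–Schwarz, we obtain for even $t$
$$I_{t+1}\le I_t+O\big(\lambda2^t+\sqrt\lambda\,k\,2^{t/2}\big),\qquad D_{t+1}\le2D_t,\qquad N_{t+1}\le N_t+D_t .$$
For odd $t$, the roles of $I$ and $D$ are exchanged. With $S_j=I_{2j}+D_{2j}$, it follows that
$$\frac{S_{j+1}}{2^{j+1}}\le\frac{S_j}{2^j}+O\big(\lambda2^j+\sqrt\lambda\,k\big).$$
As $S_0\le4k$, we get $S_j=O(\lambda^{3/2}k\,2^j)$ for $j\le d$. Also $N_{2j+2}\le N_{2j}+2S_j$, because $I_{2j+1}\le2I_{2j}$. Therefore $|Q|=O(\lambda^{3/2}m)$.

We can thus give each of the $m^2$ sharings a common value $\Omega(\lambda^{-3/2}/m)$ without violating any clique inequality. Lemmas 1, 4 and 5 complete the proof. ◇

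## 6 On the Strength of the Semidefinite Relaxation

Let $J$ denote an all-ones matrix. A *certificate of cost $\gamma$* for a set $S$ of sharings is a symmetric matrix $M\succeq J$, indexed by $S$, that vanishes on incompatible pairs and has diagonal entries at most $\gamma$. Raising its diagonal to $\gamma$ and taking $Y=M/\gamma^2$ shows that the vector equal to $1/\gamma$ on $S$, and 0 elsewhere, lies in $\mathrm{TH}(G_y)$.

Fix an even $L\ge4$, and set $b=2^L$ and $B=b^L$. Write the numbers $0,\dots,B-1$ with $L$ digits in base $b$, and let $\tau$ reverse the digits, as in the van der Corput sequence.

We align the tails at random, align the heads independently, and expand both alignments scale by scale. Digit reversal will let us drop the most expensive terms of the product. Truncating an orthogonal expansion in this way is in the spirit of pseudo-calibration [3].

### 6.1 A Random Alignment

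A *$j$-square* of $\{0,\dots,B-1\}^2$ is obtained by fixing the first $j$ digits of both coordinates. Select the only 0-square. In each selected $j$-square with $j<L$, the $(j+1)$-squares form a $b\times b$ array. Choose one of its $2b-1$ SW–NE diagonals, uniformly and independently, and select the squares on it. The points selected at level $L$ form an increasing set.

Let $X_j(z)=(2b-1)^j$ if the $j$-square containing $z$ is selected, and $X_j(z)=0$ otherwise. This is a martingale in $j$. Put $\Delta_0=1$ and $\Delta_j=X_j-X_{j-1}$, and define
$$K_j(z,z')=\mathbf E\,[\Delta_j(z)\Delta_j(z')],\qquad 0\le j\le L .$$

**Lemma 7** *The matrices $K_j$ are positive semidefinite, and $K_0=J$. Moreover:*

*(a) $K_j(z,z')$ depends only on the $j$-squares of $z$ and $z'$, and $|K_j(z,z')|\le(2b)^j$.*

*(b) For $j\ge1$, $K_j(z,z')=0$ if $z$ and $z'$ lie in different $(j-1)$-squares.*

*(c) $\sum_jK_j(z,z')=0$ unless $z=z'$ or one of $z,z'$ is SW of the other.*

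**Proof** Each $K_j$ is a Gram matrix. Part (a) follows from $\mathbf E\Delta_j^2\le\mathbf EX_j^2=(2b-1)^j$. In (b), given the selections up to level $j-1$, the two increments are independent with mean zero. Increments at different levels are orthogonal, so the sum in (c) equals $\mathbf E[X_L(z)X_L(z')]$. This vanishes unless both points can be selected together. ◇

### 6.2 The Recursive Certificate

A *box* is a product of two half-open intervals. The next lemma must hold for boxes of every shape, since the recursion produces long and thin ones.

**Lemma 8** *For all $k$ and $d$, and every box $R$ of area at most $4B^d$, the set $(P_k\cap R)\times T(\tau,d)$ has a certificate of cost $\gamma_d=8B^{(1+6/L)d}$.*

**Proof** For $d=0$, cut $R$ into eight equal boxes. By Lemma 3, each contains at most one point, so 8 times the identity is a certificate.

Let $d>0$. Cut $R$ into $B$ equal columns and $B$ equal rows, and let $u(p)$ and $v(p)$ be the column and row of $p$. For a sharing $s=(p,q)$, let $c$ be the first letter of $q$, and put
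$$z_s=(u(p),c),\qquad w_s=(v(p),\tau(c)).$$
For $0\le j,l\le L$, define
$$F_{jl}(s,s')=K_j(z_s,z_{s'})\,K_l(w_s,w_{s'}),\qquad F=\sum_{j+l\le L+1}F_{jl}.$$
Each $F_{jl}$ is positive semidefinite by the Schur product theorem, and $F_{00}=J$. So $F\succeq J$.

Suppose first that $s=(p,q)$ and $s'=(p',q')$ have different first letters $c$ and $c'$. A term omitted from $F$ has $j+l\ge L+2$. If it were nonzero at $(s,s')$, Lemma 7(b) would make $c$ and $c'$ agree in their first $j-1$ and their last $l-1$ digits. This would force $c=c'$. Hence the omitted terms vanish, and
$$F(s,s')=\Big(\sum_jK_j(z_s,z_{s'})\Big)\Big(\sum_lK_l(w_s,w_{s'})\Big).$$
By Lemma 7(c), this is nonzero only if $u(p')-u(p)$ has the sign of $c'-c$, and $v(p')-v(p)$ has the sign of $\tau(c')-\tau(c)$. In that case $s$ and $s'$ are compatible. So these entries of $F$ are already as required.

It remains to repair the diagonal block $F^c$ of the sharings with first letter $c$. Fix a term with $j+l\le L+1$, and cut $R$ into *cells* using $b^j$ equal columns and $b^{L+1-j}$ equal rows. By Lemma 7(a), an entry of $F_{jl}^c$ depends only on the cells containing $p$ and $p'$. Thus $F_{jl}^c=ZWZ^T$, where $Z$ is the incidence matrix of sharings and cells, and $W$ is symmetric.

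By Lemma 7(b), a row of $W$ has at most $b^{L+3-j-l}$ nonzero entries. By Lemma 7(a), each has absolute value at most $(2b)^{j+l}$. The eigenvalues of $W$ are therefore at most $\mu=2^{L+1}b^3B$, and
$$F_{jl}^c\preceq\mu\,ZZ^T .$$

The matrix $ZZ^T$ is block diagonal, with an all-ones block for each cell. A cell has area at most $4B^{d-1}$, and the points with first letter $c$ form a copy of $T(\tau,d-1)$. By induction, each of these blocks $J$ can be replaced by a certificate of cost $\gamma_{d-1}$. Call the resulting matrix $M_{jl}^c$. It satisfies $M_{jl}^c\succeq ZZ^T$ and vanishes on incompatible pairs.

Now obtain $M$ from $F$ by replacing each block $F^c$ with $\mu\sum_{j+l\le L+1}M_{jl}^c$. This adds a positive semidefinite matrix, so $M\succeq J$. Moreover, $M$ vanishes on all incompatible pairs. Its diagonal entries are at most
$$(L+1)^2\mu\,\gamma_{d-1}=(L+1)^2\,2^{4L+1}B\,\gamma_{d-1}\le2^{6L}B\,\gamma_{d-1}=\gamma_d ,$$
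since $B=2^{L^2}$. ◇

**Theorem 3** *For every $\epsilon>0$ and all sufficiently large $n$, there are two walks in $\mathbf Z^3$ with at most $n$ nodes for which $\mathrm{OPT}=O_\epsilon(\sqrt n)$ and $\mathrm{SDP}\ge n^{1-\epsilon}$.*

**Proof** Choose $L$ with $6/L<\epsilon$. Apply Lemma 8 to $R=[0,2k)^2$, whose area is $4B^d$. The vector equal to $1/\gamma_d$ on all $m^2$ sharings lies in $\mathrm{TH}(G_y)$, and so does half of it. By Lemma 1,
$$\mathrm{SDP}\ge\frac{m^2}{2\gamma_d}=\frac{m^{1-6/L}}{16}.$$
Lemmas 4 and 5 complete the proof. ◇

Together with Theorem 1, this determines the exponent.

**Corollary 1** *Over pairs of walks in $\mathbf Z^3$ with at most $n$ nodes, the worst-case gap of $\mathrm{SDP}$ is $n^{1/2-o(1)}$.*

## 7 Further Cuts and Branching

Call an inequality in $x$ and $y$ an *$r$-cut* if it is valid for the original integer program, has integer coefficients of any size and sign, and has right-hand side at most $r$. Every rank inequality $y(H)\le\alpha(G_y[H])$ with right-hand side at most $r$ is an $r$-cut.

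We consider search trees that branch by fixing an $x$ or $y$ variable to 0 or 1. At each node, the bound may use $\mathrm{SDP}$ together with all $r$-cuts. A tree *proves the bound $U$* if every leaf is infeasible or has bound at most $U$. We use the standard device of many independent subproblems (see, e.g., [4]).

**Theorem 4** *For every $\epsilon>0$ and all sufficiently large $n$, the walks of Theorem 3 have the following property. If $r\ge1$ and $rU\le n^{1-\epsilon}$, every tree that proves the bound $U$ has at least $2^{n^{1-\epsilon}/(rU)}$ leaves.*

**Proof** The permutation $\tau$ fixes the $\sqrt B$ palindromes. The words made of palindromes give $k$ increasing points of the tree, and the indices $i=j$ give $k$ increasing points of the sheet. So $U\ge\mathrm{OPT}\ge k$.

Let $t=B^{e/2}$ be the largest power of $\sqrt B$ not exceeding $m^{1-6/L}/(32rU)$. For large $n$ it exists, and $2n^{1-\epsilon}/(rU)\le t\le k$.

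Take the $t$ boxes of side $2k/t$ along the diagonal of $[0,2k)^2$. Each has area $4B^{d-e}$ and contains $B^{d-e}$ points of the sheet. Pair them, in increasing order, with the $t$ copies of $T(\tau,d-e)$ whose prefixes consist of $e$ palindromes. This gives sets of sharings $S_1,\dots,S_t$, and sharings from different sets are compatible. By Lemma 8, each $S_i$ has a certificate of cost $\gamma=8B^{d-e}m^{6/L}$. We have $|S_i|/\gamma=m^{1-6/L}/(8t^2)$.

We descend the search tree at random, keeping $x=x(y)$ and $y=0$ outside the $S_i$. When we meet a variable belonging to a sharing $s$ of an untouched set $S_i$, we choose $y_s\in\{0,1\}$ by a fair coin. We set the rest of $S_i$ to 0, and call $S_i$ touched. Every other branching variable already has a value, which we follow.

At the leaf, let $I$ be the set of sharings with value 1, and let $S$ be the union of the untouched sets. Let $y'$ equal $1/\gamma$ on $S$ and 0 elsewhere. We claim that $y=\mathbf 1_I+y'/(2r)$ is feasible at this leaf.

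It agrees with all branching decisions. No edge of $G_y$ joins different sets $S_i$, so their matrices $Y$ can be combined by using $y_sy_{s'}$ for the remaining entries. Hence $y\in\mathrm{TH}(G_y)$, and Lemma 1 applies.

If an odd hole $O$ avoids $I$, then $y(O)\le|O|/4$. Otherwise it contains a node of value 1 whose two neighbors have value 0. Its other $|O|-3$ nodes pair up along edges, so $y(O)\le(|O|-1)/2$.

Now take an $r$-cut and substitute $x=x(y)$. This gives an inequality $\sum c_sy_s\le\beta\le r$ with integer coefficients, valid for all independent sets of $G_y$. Replacing its negative coefficients by 0 keeps it valid and only strengthens it. Put $\beta'=\beta-c(I)$, so that $0\le\beta'\le r$. Every independent subset of $S$ can be added to $I$. Therefore $H_j=\{s\in S:c_s\ge j\}$ has independence number at most $\beta'/j$.

Label each sharing of $H_j$ by the lengths of the longest chains in $H_j$ ending at it in two orders, "NE in both point sets" and "SE in both point sets". Sharings with equal labels form a clique, and there are at most $(\beta'/j)^2$ labels. Hence
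$$\sum_sc_sy'_s=\sum_{j\ge1}y'(H_j)\le\sum_{j\ge1}(\beta'/j)^2\le2r\beta' .$$
So $y$ satisfies the cut, and the claim is proved.

Each untouched set contributes $m^{1-6/L}/(16rt^2)\ge2U/t$ to the objective. At most $t/2$ sets are therefore untouched, and at least $t/2$ coins were tossed. Every leaf is thus reached with probability at most $2^{-t/2}$, so there are at least $2^{t/2}$ leaves. ◇

We apply the theorem first to the tree with a single node, and then with $r=1$ and $U=\mathrm{OPT}$.

**Corollary 2** *For walks in $\mathbf Z^3$ with at most $n$ nodes, $\mathrm{SDP}$ with all $r$-cuts has worst-case gap at least $n^{1/2-o(1)}/r$. With all 1-cuts and branching on variables, a proof of optimality can require $2^{n^{1/2-o(1)}}$ leaves.*

These are limits of the relaxations, not hardness results. For fixed $B$, the tree is built by substitution from a permutation of bounded size, so our instances can be solved in polynomial time by dynamic programming [6]. They are lattice models, and we make no claim about proteins such as those in the Protein Data Bank [5]. We leave open whether a fixed number of rounds of the Lasserre hierarchy [16] lowers the exponent $1/2$, and whether some polynomial-time algorithm beats it. For small enough fixed ratios no such algorithm is expected, since CMO is MAXSNP-hard already for matchings [13]; see [12] for background on NP-hardness.

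## References

[1] P. K. Agarwal, N. H. Mustafa and Y. Wang, Fast molecular shape matching using contact maps, *J. Comput. Biol.*, 14:131–143, 2007.

[2] R. Andonov, N. Malod-Dognin and N. Yanev, Maximum contact map overlap revisited, *J. Comput. Biol.*, 18:27–41, 2011.

[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM J. Comput.*, 48:687–735, 2019.

[4] A. Basu, M. Conforti, M. Di Summa and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, *Math. Program.*, 198:787–810, 2023.

[5] H. M. Berman et al., The Protein Data Bank, *Nucleic Acids Res.*, 28:235–242, 2000.

[6] M. Bouvel and D. Rossin, The longest common pattern problem for two permutations, *Pure Math. Appl.*, 17:55–69, 2006.

[7] M. Bouvel, D. Rossin and S. Vialette, Longest common separable pattern among permutations, *Proc. CPM*, 2007.

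[8] W. Cames van Batenburg, M. Chudnovsky, L. Cook, J. Davies, S. Kim and S. Oum, On the chromatic number of the union of comparability graphs, arXiv:2606.09415, 2026.

[9] A. Caprara and G. Lancia, Structural alignment of large-size proteins via Lagrangian relaxation, *Proc. RECOMB*, 2002.

[10] R. D. Carr, G. Lancia and S. Istrail, *Branch-and-Cut Algorithms for Independent Set Problems: Integrality Gap and an Application to Protein Structure Alignment*, Sandia Report SAND2000-2171, 2000.

[11] U. Feige, Randomized graph products, chromatic numbers, and the Lovász ϑ-function, *Combinatorica*, 17:79–90, 1997.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[13] D. Goldman, S. Istrail and C. Papadimitriou, Algorithmic aspects of protein structure similarity, *Proc. 40th FOCS*, 512–522, 1999.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, Chapter 9.

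[15] D. Korándi and I. Tomon, Improved Ramsey-type results for comparability graphs, arXiv:1810.00588, 2018.

[16] J. B. Lasserre, An explicit exact SDP relaxation for nonlinear 0-1 programs, *Proc. IPCO*, 2001.

[17] C. E. Leiserson, Area-efficient graph layouts (for VLSI), *Proc. 21st FOCS*, 1980.

[18] A. Marcus and G. Tardos, Excluded permutation matrices and the Stanley–Wilf conjecture, *J. Combin. Theory Ser. A*, 107:153–160, 2004.

[19] D. M. Strickland, E. Barnes and J. S. Sokol, Optimal protein structure alignment using maximum cliques, *Oper. Res.*, 53:389–402, 2005.
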